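# The Role of Rank in Over-Parameterized Sparse PCA: Exact MSE for a Rank-One Gauss–Bernoulli Signal at Low Density or High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A statistician observes a sparse rank-one matrix in Gaussian noise. She knows its Gauss–Bernoulli prior and the signal-to-noise ratio (SNR), but fits $k$ independent factors. For every fixed $k$ we determine the asymptotic mean-square error (MSE) of her posterior mean. The result holds at all SNRs when the density $\rho$ of the prior is below an absolute constant, and at all large SNRs for any $\rho<1$, apart from a countable set in each case. One factor attains the Bayes-optimal overlap, and the others are asymptotically orthogonal to the signal. Each spare factor adds an explicit overfitting term with one step of replica symmetry breaking. This separation of factors fails for the Rademacher prior when $k\ge4$ and the SNR is large. The main tools are a comparison inequality for rotated product measures and the identification of a Parisi measure.

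## I. Introduction

Sparse principal component analysis (PCA) seeks a few sparse factors in a noisy matrix [2]. Their number is rarely known, so it is common to fit too many and rely on the prior to deal with the surplus.

When the assumed model is correct, the minimum MSE is given by a scalar replica formula [3]–[5]. For i.i.d. priors, a correctly specified higher rank reduces to rank one [6]. The mismatched theory builds on the relation between MSE and relative entropy [7]. At rank one, explicit formulas exist for Gaussian and spherical priors [8], [9], and Parisi-type variational formulas exist for product priors [10], [11].

Niu et al. [1] studied a wrong rank. For spherical and Gaussian priors with orthogonal columns, they split the MSE into an inference term, an overfitting term and a constant. Their method uses spherical integrals and needs rotational invariance, which sparse priors lack. Without that invariance it matters how the posterior divides the signal among its columns, and the spare columns form a vector spin glass. The general theory of such systems [15], [16] leads to an optimization over matrix-valued paths, which does not by itself reveal how the signal is divided.

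For mixture models in fixed dimension, Rousseau and Mengersen [12] showed that the prior decides whether superfluous components are emptied or merged. Overfitted factor models are studied in [13], among others. We ask the corresponding question at constant SNR in high dimension, where consistent recovery is impossible. Our contributions concern a rank-one signal with matched prior and SNR:

- We derive the asymptotic MSE for the Gauss–Bernoulli prior and every fixed assumed rank, at small density or large SNR. The formula involves three scalars. To our knowledge it is the first finite-dimensional formula of this kind for a prior without rotational invariance.
- In the same regimes we prove that a single column carries the signal. At small density, overfitting starts exactly at the information-theoretic threshold, far below the spectral threshold that governs it in [1].
- We give a scalar criterion for the same decomposition of the free energy under any Gaussian scale mixture with bounded scales. We also show that the Rademacher prior behaves differently.

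*Notation.* We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $D(\cdot\|\cdot)$ for relative entropy. The variable $g$ is standard normal, with density $\varphi$.

## II. Problem Set-up

We observe
$$Y=\sqrt{\lambda/n}\;ss^\top+W .$$
Here $W$ is a GOE matrix with off-diagonal variance 1 and diagonal variance 2. The entries of $s\in\mathbb R^n$ are i.i.d. with law $P$. Our main example is
$$P_\rho=(1-\rho)\delta_0+\rho\,\mathcal N(0,1),\qquad 0<\rho<1 .$$

The statistician models the signal as $XX^\top$, where $X\in\mathbb R^{n\times k}$ has i.i.d. entries with law $P$. Her posterior $\langle\cdot\rangle$ has density $e^{H_Y(X)}/Z_k(Y)$ with respect to this prior, where
$$H_Y(X)=\frac12\sqrt{\frac\lambda n}\operatorname{tr}(YXX^\top)-\frac{\lambda}{4n}|X^\top X|^2 .$$
For fixed $k$ and $n\to\infty$, we study
$$\mathrm{MSE}_{n,k}=n^{-2}\,\mathbb E\big|ss^\top-\langle XX^\top\rangle\big|^2,\qquad \mu(X)=X^\top s/n\in\mathbb R^k .$$

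*Remark 1.* The columns of $X$ are not constrained to be orthogonal. For every unit vector $a$, the matrix $X=sa^\top$ reproduces the signal exactly. The main difficulty is to find which directions $a$ the posterior selects.

## III. Main result

The scalar channel $y=\sqrt t\,x+g$, with $x\sim P$, has output density $p_t=\ell_t\varphi$, where
$$\ell_t(y)=\int e^{\sqrt t\,xy-tx^2/2}\,dP(x).$$
Put $\psi(t)=D(p_t\|\varphi)$. By the I-MMSE relation, $q_P(t):=\mathbb E[\mathbb E(x|y)^2]=2\psi'(t)$, and $q_P$ is non-decreasing.

**Definition 1 (Inference overlap).** Let
$$V(\gamma)=\psi(\gamma)-\frac{\gamma^2}{4\lambda},\qquad f_*(\lambda)=\max_{\gamma\ge0}V(\gamma),\qquad \lambda_c=\sup\{\lambda:f_*(\lambda)=0\}.$$
We call $\lambda$ *regular* if $V$ has a unique maximizer $\gamma_*$, and then set $q_*=\gamma_*/\lambda$.

Since $f_*$ is convex in $1/\lambda$, all but countably many $\lambda$ are regular. At regular points $f_*'=q_*^2/4$.

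**Definition 2 (Overfitting functional).** For $0<m\le1$ and $t\ge0$, let
$$\mathcal P(m,t)=\frac1m\log\mathbb E\,\ell_t(g)^m+\frac{(1-m)t^2}{4\lambda},\qquad f_0(\lambda)=\inf_{m,t}\mathcal P(m,t).$$

**Theorem 1.** *Let $P=P_\rho$. There are an absolute constant $\rho_0>0$ and finite numbers $\lambda_0(\rho)$, with $\lambda_0(\rho)=0$ for $\rho\le\rho_0$, such that the following holds for every regular $\lambda>\lambda_0(\rho)$ and every $k\ge1$. The infimum defining $f_0$ is attained. For any minimizer $(m,t)$, with $q_0=t/\lambda$,*
$$\lim_{n\to\infty}\mathrm{MSE}_{n,k}=\underbrace{-\,q_*^2}_{\text{inference term}}+\underbrace{(k-1)(1-m)\,q_0^2}_{\text{overfitting term}}+\underbrace{\rho^2}_{\text{constant term}}.\tag{1}$$
*Moreover, for every $\epsilon>0$,*
$$\mathbb E\Big\langle\mathbf 1\big\{\operatorname{dist}\big(\mu(X),\{\pm q_*e_1,\dots,\pm q_*e_k\}\big)>\epsilon\big\}\Big\rangle\to0 .\tag{2}$$

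The theorem can be read as follows.

- The inference and constant terms add up to the minimum MSE, $\rho^2-q_*^2$. By (2), one column has the same overlap with $s$ as a sample from the correct posterior.
- Each spare column pays the error $(1-m)q_0^2$ that a rank-one model incurs on pure noise.
- Neither $\rho_0$ nor $\lambda_0$ depends on $k$.

**Corollary 1.** *Let $P=P_\rho$.*

1. *If $\rho\le\rho_0$, then $(1-m)q_0^2>0$ exactly when $\lambda>\lambda_c$, and $\lambda_c\asymp\rho^{-1}\log(1/\rho)$.*
2. *For fixed $\rho<1$ and $\lambda\to\infty$,*
$$(1-m)q_0^2\asymp\lambda^{-6/5}(\log\lambda)^{1/5},\qquad\text{whereas}\qquad \rho^2-q_*^2\ge\frac{\rho^2}{1+\lambda\rho}.$$

For a Gaussian prior of the same variance, the overfitting term of [1] appears only at $\lambda=\rho^{-2}$ and decays like $1/\lambda$. A very sparse prior therefore overfits much earlier. At high SNR, however, its overfitting term is negligible relative to the minimum MSE.

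The separation (2) depends on the prior.

**Proposition 1.** *Let $P$ be uniform on $\{\pm1\}$ and let $k\ge4$. There is $\delta_k>0$ such that, for all large $\lambda$,*
$$\mathbb E\big\langle\mathbf 1\{\max_j|\mu_j(X)|>1-\delta_k\}\big\rangle\to0 .$$
*Since $q_*\to1$ as $\lambda\to\infty$, (2) fails.*

## IV. Analysis

In this section and in Appendices A–C, $P$ is a *Gaussian scale mixture*: the law of $\sigma g$, where $\sigma$ is bounded and independent of $g$. Then $\ell_t$ is a positive mixture of functions $e^{by^2}$ with $b\ge0$. Hence
$$\log\ell_t(y)\ \text{is a convex non-decreasing function of }y^2 .\tag{3}$$

### A. Mismatched free energy

With the sign opposite to that of [1], define
$$f_{n,k}=\frac1n\mathbb E\log Z_k(Y),\qquad f^0_{n,k}=\frac1n\mathbb E\log Z_k(W).$$

**Lemma 1.** *We have $4\,\partial_\lambda f_{n,k}=n^{-2}\mathbb E|s|^4-\mathrm{MSE}_{n,k}$. Both free energies are semiconvex in $\sqrt\lambda$ on compact subsets of $(0,\infty)$, uniformly in $n$.*

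### B. Comparison of rotated product measures

The next lemma will show that dividing the signal never increases the free energy. For Gaussian mixtures, comparisons of this type follow by conditioning on the scales; see [21]. We need one for the density proportional to $\ell_t^m\varphi$, which need not be a Gaussian mixture.

**Lemma 2.** *Let $\eta_1,\dots,\eta_k$ be i.i.d. with finite variance and density $e^{G(y^2)}$, where $G$ is convex on $[0,\infty)$. For every unit vector $a$ and every smooth convex $F\ge0$ on $[0,\infty)$,*
$$\mathbb E\,F\big((a\cdot\eta)^2\big)\le\mathbb E\,F(\eta_1^2).$$

### C. Asymptotics of the mismatched free energy and MSE

Fix $(m,t)$ and write $N=\mathbb E\ell_t(g)^m$ and $\tilde p=\ell_t^m\varphi/N$. Consider the observation process $h_v=vx+B'_v$, $v\ge0$, where $x\sim P$ and $B'$ is an independent Brownian motion. Let $(\mathcal F_v)$ be the filtration of $h$. Tilt the joint law by the density $\ell_t(h_t/\sqrt t)^{m-1}/N$, with no tilt if $t=0$, and denote the new expectation by $\tilde{\mathbb E}$. Set
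$$\alpha_v=\tilde{\mathbb E}[x\mid\mathcal F_v],\qquad \Gamma(v)=\int_0^v\big(\tilde{\mathbb E}\alpha_w^2-w/\lambda\big)\,dw .$$
We call $(m,t)$ *admissible* at $\lambda$ if

- **(A)** $\Gamma\le0$ on $[0,\infty)$ and $\Gamma(t)=0$;
- **(B)** $V(t)+D(p_t\|\tilde p)/m\le f_*(\lambda)$.

Condition (A) is the usual optimality condition for a Parisi measure [17], [18], applied to $m\delta_0+(1-m)\delta_t$. Condition (B) excludes states that are only weakly correlated with the signal.

**Theorem 2.** *If $(m,t)$ is admissible at $\lambda$, then $\lim_nf^0_{n,1}=f_0=\mathcal P(m,t)$. For every $k\ge1$,*
$$\lim_{n\to\infty}f_{n,k}=f_*+(k-1)f_0 .\tag{4}$$
*If $\lambda$ is regular, then (2) also holds in each of two cases: $\gamma_*=0$; or $P$ is not Gaussian, $t>0$ and (B) is strict.*

**Theorem 3.** *Let $P=P_\rho$. There are $\rho_0$ and $\lambda_0(\rho)$, with $\lambda_0(\rho)=0$ for $\rho\le\rho_0$, such that every $\lambda>\lambda_0(\rho)$ has an admissible pair. For $\lambda\le\lambda_c$ the pair is $(1,0)$. For $\lambda>\lambda_c$ it satisfies $m<1$, $t>0$ and strict inequality in (B).*

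*Proof of Theorem 1.* Theorems 2 and 3 give (4) on $(\lambda_0,\infty)$, attainment of the infimum, and (2).

By Lemma 1, $f_0$ is semiconvex in $\sqrt\lambda$. For any minimizer $(m,t)$ at a given $\lambda$, the smooth function $\lambda\mapsto\mathcal P(m,t)$ touches $f_0$ from above at that point. Thus $f_0$ is differentiable, with $f_0'=-(1-m)q_0^2/4$.

Derivatives of uniformly semiconvex functions converge wherever their limit is differentiable. Lemma 1 and (4) now give (1). ∎

## V. Conclusion and further work

For a rank-one Gauss–Bernoulli signal at small density or large SNR, the over-parameterized posterior has the free energy and MSE of one Bayes-optimal factor together with $k-1$ copies of an explicit spin glass. The three-term structure of [1] thus survives without rotational invariance.

We have not made $\rho_0$ explicit, and we do not cover moderate density at moderate SNR or a mismatched SNR. True ranks $r\ge2$ also remain open. For them, our argument would need a version of Lemma 2 for products of functions of $r$ orthonormal linear forms.

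## Appendix A. Proof of Lemma 1

Write $R=X^\top X'/n$. We have $H_Y=H_W+\lambda n|\mu|^2/2$. The Gaussian part of $H_W$ has covariance $\lambda n|R|^2/2$, and the quartic term subtracts half of its variance. Gaussian integration by parts gives
$$4\,\partial_\lambda f_{n,k}=\mathbb E\langle2|\mu|^2-|R|^2\rangle,$$
where $X,X'$ are independent posterior samples. Expanding the square in the MSE proves the identity.

The AM–GM inequality and restriction to entries in $[-1,1]$ give, respectively,
$$H_Y(X)\le\frac k2\|Y\|^2-\frac{\lambda}{8n}|X^\top X|^2,\qquad \log Z_k(Y)\ge-C\big(n+\sqrt n\,\|W\|\big).\tag{5}$$
Since $\langle H_Y\rangle\ge\log Z_k$, it follows that $\mathbb E\langle|X^\top X|^2\rangle\le Cn^2$. The second derivative of $\log Z_k$ in $\sqrt\lambda$ is at least $-\langle|X^\top X|^2\rangle/(2n)$, which proves semiconvexity. The same argument applies with $s=0$. ∎

## Appendix B. Proof of Lemma 2

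The variables $(a\cdot\eta)^2$ and $\eta_1^2$ have the same mean. By Taylor's formula it suffices to treat $F(w)=(b-w)_+$ with $b>0$.

*Two variables.* On the circle of radius $r$, consider
$$A(\vartheta)=e^{G(r^2\cos^2\vartheta)+G(r^2\sin^2\vartheta)},\qquad B(\vartheta)=F(r^2\cos^2\vartheta)+F(r^2\sin^2\vartheta).$$
Both functions are even and $\pi/2$-periodic. By convexity, both are non-increasing on $[0,\pi/4]$. The Hardy–Littlewood rearrangement inequality gives
$$\int A(\vartheta)B(\vartheta-\vartheta_0)\,d\vartheta\le\int A(\vartheta)B(\vartheta)\,d\vartheta .$$
Integrate against $r\,dr$. The law of $\eta$ is invariant under rotation by $\pi/2$, so this is the claim for $a=(\cos\vartheta_0,\sin\vartheta_0)$.

*Closure under convolution.* Let $\mathcal K$ be the cone of integrable positive mixtures of the functions $y\mapsto(b-y^2)_+$. The density of $\eta_1$ is convex in $y^2$ and integrable, so it belongs to $\mathcal K$.

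Up to normalization, $(b-y^2)_+$ is the density of one coordinate of a uniform point on the sphere of radius $\sqrt b$ in $\mathbb R^5$. Thus $\mathcal K$ consists of the one-dimensional marginals of finite spherically symmetric measures on $\mathbb R^5\setminus\{0\}$. It is therefore closed under dilation and convolution.

*Induction.* We may assume that no $a_j$ vanishes. Write $a\cdot\eta=b'U+a_k\eta_k$, where $U$ is a unit linear combination of $\eta_1,\dots,\eta_{k-1}$. The function $y\mapsto\mathbb EF((y+a_k\eta_k)^2)$ belongs to $\mathcal K$. By the induction hypothesis, replacing $U$ by $\eta_1$ cannot decrease the expectation. The two-variable case completes the proof. ∎

## Appendix C. Proof of Theorem 2

### C.1 The tilted channel

Let $\zeta_*(v)=m$ for $v<t$ and $\zeta_*(v)=1$ for $v\ge t$. On $[0,t]$, the tilted process $h$ is the Doob transform of Brownian motion by $\ell_t^m$. After time $t$, its conditional law is unchanged by the tilt. Hence
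$$B_v=h_v-\int_0^v\zeta_*(w)\alpha_w\,dw$$
is an $(\mathcal F_v)$-Brownian motion. Girsanov's entropy formula, applied on $[0,t]$ and on $[t,T]$, gives
$$\tilde{\mathbb E}\log\ell_T(h_T/\sqrt T)=\frac{\log N}m+\frac12\int_0^T\zeta_*\,\tilde{\mathbb E}\alpha_v^2\,dv,\qquad T\ge t.\tag{6}$$

We claim that $\tilde{\mathbb E}\alpha_v^2\le q_P(v)$ for $v<t$. Given $h_v$, the density of $h_t$ is an even function times $\exp(h_th_v/(t-v))$. Therefore
$$|\alpha_v|=\tilde{\mathbb E}\Big[\,|\alpha_t|\tanh\frac{|h_t|\,|h_v|}{t-v}\ \Big|\ h_v\Big].\tag{7}$$
The integrand increases with $|h_t|$ and the tilt decreases with it. So $|\alpha_v|\le|\mathbb E(x|h_v)|$, and the right side increases with $|h_v|$. The kernel from $|h_v|$ to $|h_t|$ has monotone likelihood ratio, so the density of the tilted law of $h_v$ relative to the original law decreases with $|h_v|$. The claim follows.

Together with (A), this gives $V(t)-V(\gamma)\ge\frac12(\Gamma(t)-\Gamma(\gamma))\ge0$. Thus
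$$V(\gamma)\le V(t)\qquad(0\le\gamma\le t).\tag{8}$$

### C.2 Upper bound at a given overlap

Fix $M=\gamma a/\lambda$, with $\gamma\ge0$ and $|a|=1$. Put
$$\Pi=I-aa^\top,\qquad Q_0=\gamma aa^\top,\qquad Q_1=\max(\gamma,t)\,aa^\top+t\Pi .$$
Let $\Omega=\{|X|^2\le C_0n\}$. On the window $\{|\mu(X)-M|\le\delta\}$,
$$H_Y(X)\le H_W(X)+\lambda M\cdot X^\top s+\lambda n(\delta^2-|M|^2)/2 .$$

Apply Guerra's one-step interpolation [14], in the vector form of [16, Section 2], to the right side integrated over $\Omega$. The cascade weights are Poisson–Dirichlet with parameter $m$; the case $m=1$ follows by continuity. The auxiliary fields have covariance $Q_{\alpha\alpha'}=Q_1$ on the same leaf and $Q_0$ on different leaves. The derivative along the interpolation is
$$-\frac1{4\lambda}\,\mathbb E\big\langle|\lambda R-Q_{\alpha\alpha'}|^2\big\rangle\le0,$$
and the external field does not affect this identity. At the decoupled endpoint we drop the restriction to $\Omega$.

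Now use Gaussian concentration in $W$ and the law of large numbers in $s$. With probability tending to one, the window contributes at most $\exp n(U(M)+\lambda\delta^2)$ to the integral over $\Omega$, where
$$U(M)=\frac1m\mathbb E\log\mathbb E_z\,\mathcal Z(\xi a+z)^m+\frac{m|Q_0|^2+(1-m)|Q_1|^2}{4\lambda}-\frac{\gamma^2}{2\lambda}.\tag{9}$$
Here $\xi=\gamma s_1+\sqrt\gamma\,g$, $z\sim\mathcal N(0,Q_1-Q_0)$, and
$$\mathcal Z(h)=\int e^{h\cdot x-x^\top Q_1x/2}\,dP^{\otimes k}(x).$$
Taking $s=0$, $M=0$, $k=1$ and arbitrary $(m,t)$ gives $\limsup f^0_{n,1}\le f_0$.

**Case $\gamma>t$.** Write $\xi=\sqrt t\,y+\sqrt{\gamma-t}\,y'$, where $y$ and $y'$ are conditionally independent observations of $s_1$ at SNRs $t$ and $\gamma-t$. Let $z=\sqrt t\,\Pi z'$ with $z'$ standard Gaussian, and put $\eta=ya+\Pi z'$. Bayes' rule gives
$$\mathcal Z(\xi a+z)=J(y'|\eta)\prod_j\ell_t(\eta_j),$$
where $J(\cdot|\eta)\varphi$ is a probability density.

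Let $\bar J(y'|y)$ be the average of $J$ over $z'$ with weights proportional to $\prod_j\ell_t(\eta_j)^m$. Since $m\le1$, Jensen's inequality yields
$$\frac1m\log\mathbb E_z\mathcal Z^m\le\frac1m\log\frac{N^k\,\tilde p_a(y)}{\varphi(y)}+\log\bar J(y'|y).$$
Here $\tilde p_a$ is the density of $a\cdot\eta$ under $\eta\sim\tilde p^{\otimes k}$.

By Gibbs' inequality and the chain rule, $\mathbb E\log\bar J\le\psi(\gamma)-\psi(t)$. Also $\mathbb E_{p_t}\log(\tilde p/\varphi)=m\psi(t)-\log N$. Substituting in (9),
$$U(M)\le V(\gamma)+(k-1)\mathcal P(m,t)+\frac{\Delta(a)}m,\qquad \Delta(a)=\mathbb E_{p_t}\log\frac{\tilde p_a}{\tilde p}.\tag{10}$$

By (3), $\tilde p$ satisfies the hypothesis of Lemma 2, and $p_t/\tilde p=N\ell_t^{1-m}$ is convex in $y^2$. Consequently
$$\Delta(a)\le\log\int\tilde p_a\,\frac{p_t}{\tilde p}\le\log\int\tilde p\,\frac{p_t}{\tilde p}=0 .\tag{11}$$

**Case $\gamma\le t$.** Now $Q_1=tI$. If $\xi$ had law $\mathcal N(0,\gamma)$, then $\xi a+z$ would have law $\mathcal N(0,tI)$. Hence $N^{-k}\mathbb E_z\mathcal Z(\xi a+z)^m$ is a probability density in $\xi$ with respect to $\mathcal N(0,\gamma)$. By Gibbs' inequality, its expected logarithm is at most $\psi(\gamma)$. Thus
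$$U(M)\le k\,\mathcal P(m,t)+\frac1m\Big[V(\gamma)+\frac{(1-m)^2\gamma^2}{4\lambda}\Big].$$
By (8), the right side is largest at $\gamma=t$. Using $D(p_t\|\tilde p)=(1-m)\psi(t)+\log N$, we obtain
$$U(M)\le(k-1)\mathcal P(m,t)+V(t)+D(p_t\|\tilde p)/m .\tag{12}$$

By (10)–(12) and (B), $U\le f_*+(k-1)\mathcal P(m,t)$ everywhere. For large $C_0$, (5) shows that $\Omega^c$ has exponentially small posterior mass with probability tending to one. With probability tending to one, $\mu(\Omega)$ also lies in a fixed ball, which finitely many windows cover. Finally, (5) makes $n^{-1}\log Z_k$ uniformly integrable. Hence
$$\limsup_nf_{n,k}\le f_*+(k-1)\mathcal P(m,t).\tag{13}$$

### C.3 Lower bound

*Removing the signal.* Let $\mathbb P_j$ be the law of the data in the rank-$j$ model, so that $Z_j=d\mathbb P_j/d\mathbb P_0$. Adding an independent spike maps $(\mathbb P_0,\mathbb P_{k-1})$ to $(\mathbb P_1,\mathbb P_k)$. By data processing,
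$$nf_{n,k}=D(\mathbb P_1\|\mathbb P_0)-D(\mathbb P_1\|\mathbb P_k)\ge nf_{n,1}+nf^0_{n,k-1}.\tag{14}$$
The replica formula [5] states that, for a prior with finite variance, $n^{-1}D(\mathbb P_1\|\mathbb P_0)\to f_*$ when only off-diagonal entries are observed. Observing the diagonal can only increase the divergence, so $\liminf f_{n,1}\ge f_*$.

Let $P^K$ be $P$ conditioned on $[-K,K]$. Since $P\ge P([-K,K])\,P^K$, it suffices to bound the pure-noise free energy for $P^K$ and then let $K\to\infty$.

*Separating the spare columns.* We adapt Chatterjee's disorder chaos argument [20]. Let $W,W'$ be GOE matrices with entrywise correlation $\nu$. Draw $x,x'$ from their respective rank-one posteriors with prior $P^K$. Put $R=x\cdot x'/n$ and $A(\nu,b)=\mathbb E\langle e^{bnR^2}\rangle$.

With two samples from each system, Gaussian interpolation gives, for $b\ge0$,
$$\partial_\nu A=\frac{\lambda n}2\,\mathbb E\big\langle e^{bnR_{11}^2}(R_{11}^2-R_{12}^2-R_{21}^2+R_{22}^2)\big\rangle\le\lambda\,\partial_bA .$$
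The inequality uses that $R_{11}$ and $R_{22}$ have the same law.

At $\nu=0$, symmetry of the prior allows us to insert independent signs in the sum defining $R$. Thus $A(0,b_0)\le\sqrt2$ for $b_0=1/(4K^4)$, and $A(\nu,b_0-\lambda\nu)\le\sqrt2$ for small $\nu>0$. In particular $\mathbb E\langle R^2\rangle\to0$ for some $\nu>0$. The Hermite expansion reads $\mathbb E\langle R^2\rangle=\sum_jc_{n,j}\nu^j$, with $c_{n,j}\ge0$ and $\sum_jc_{n,j}\le K^4$. The convergence therefore holds for every $\nu<1$.

Take $W_j=\sqrt\nu\,W+\sqrt{1-\nu}\,W_j'$ for $j\le l$, with independent GOE matrices $W'_j$. Use the product of their posteriors in the Gibbs variational principle:
$$\log Z_l(W)\ge\sum_j\Big[\log Z_1(W_j)-\frac{K^2}2\sqrt{\lambda n}\,\|W-W_j\|\Big]-\frac{\lambda}{2n}\sum_{i<j}\big\langle(x^{(i)}\!\cdot x^{(j)})^2\big\rangle .$$
Letting $n\to\infty$ and then $\nu\uparrow1$ gives $\liminf f^0_{n,l}\ge l\liminf f^0_{n,1}$ for the prior $P^K$.

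*One spare column.* Put $T=\lambda K^2$, with $K$ so large that $T>t$. The Parisi formula [16, Theorem 1.1 and Remark 1.3], written in PDE form, states that for the prior $P^K$
$$\lim_nf^0_{n,1}=\inf_\zeta\Big\{\Phi_\zeta(0,0)+\frac1{2\lambda}\int_0^Tv(1-\zeta(v))\,dv\Big\}.\tag{15}$$
Here $\zeta$ ranges over distribution functions on $[0,T]$, and
$$\partial_v\Phi+\tfrac12\big(\Phi_{hh}+\zeta\Phi_h^2\big)=0,\qquad \Phi(T,h)=\log\int e^{hx-Tx^2/2}\,dP^K(x).$$

We bound all these functionals with one martingale, as in [17], [19]. In the tilted channel, let $x'=x$ if $|x|\le K$, and otherwise draw $x'$ afresh from $P^K$. This kernel maps $P$ to $P^K$. The tilt is bounded, so $\tilde{\mathbb E}(x-x')^2\le Ce^{-K^2/C}$.

Let $\alpha'_v=\tilde{\mathbb E}[x'|\mathcal F_v]$. Let $\varpi$ and $\varpi'$ be the conditional laws of $x$ and $x'$ given $\mathcal F_T$. Itô's formula and then the Gibbs variational principle give
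$$\begin{aligned}\Phi_\zeta(0,0)&\ge\tilde{\mathbb E}\Big[\Phi\Big(T,B_T+\int_0^T\zeta\alpha'\Big)-\frac12\int_0^T\zeta\alpha'^2\Big]\\&\ge\tilde{\mathbb E}\Big[x'B_T-\frac T2x'^2-D(\varpi'\|P^K)\Big]+\frac12\int_0^T\zeta\,\tilde{\mathbb E}\alpha'^2 .\end{aligned}$$
By data processing, $D(\varpi'\|P^K)\le D(\varpi\|P)$. Removing the other primes costs $o(1)$ as $K\to\infty$, uniformly in $\zeta$. Since $\varpi\propto e^{h_Tx-Tx^2/2}P$, (6) gives
$$\tilde{\mathbb E}\Big[xB_T-\frac T2x^2-D(\varpi\|P)\Big]=\frac{\log N}m-\frac12\int_0^T\zeta_*\,\tilde{\mathbb E}\alpha^2 .$$
Up to $o(1)$, the expression in braces in (15) is therefore at least
$$\mathcal P(m,t)+\frac12\int_0^T(\zeta-\zeta_*)\Gamma'\,dv=\mathcal P(m,t)+\frac12\int\Gamma\,d(\zeta_*-\zeta)\ge\mathcal P(m,t),$$
where the last step is (A).

Thus $\liminf f^0_{n,l}\ge l\,\mathcal P(m,t)$ for the prior $P$. For $l=1$, comparison with $\limsup f^0_{n,1}\le f_0$ shows that $f_0=\mathcal P(m,t)=\lim f^0_{n,1}$. Combining the bound for $l=k-1$ with (13) and (14) proves (4).

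### C.4 Concentration of the overlap

The upper bound in probability, uniform integrability and (4) imply that $n^{-1}\log Z_k$ converges in probability. It remains to show that $U$ stays strictly below the limit on compact sets avoiding the points $\pm q_*e_j$.

If $\gamma_*=0$, use the pair $(1,0)$. It is admissible because $\Gamma=2V\le0$, and (10) gives the claim.

In the second case of the theorem, (12) is strict for $\gamma\le t$. For $\gamma\ge t$, the bound (10) is upper semicontinuous, because $\Delta(a)=D(p_t\|\tilde p)-D(p_t\|\tilde p_a)$. It reaches the limit only if $\gamma=\gamma_*$ and $\Delta(a)=0$.

Equality in (11) forces $\tilde p_a=\tilde p$. If $\max_j|a_j|<1$, iterating this identity and applying the central limit theorem shows that $\tilde p$ is Gaussian. Then $P$ would be Gaussian too. Hence $a=\pm e_j$ for some $j$. ∎

## Appendix D. Proof of Theorem 3 and Corollary 1

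Fix $\bar\rho<1$ and let $\rho\le\bar\rho$. For $t>0$, define
$$c=\frac t{1+t},\qquad L=L(t)=\log(1+t)+2\log\frac{1-\rho}\rho,\qquad u=\frac{cy^2-L}2,\qquad S(u)=\frac{e^u}{1+e^u}.$$
Then $\ell_t(y)=(1-\rho)(1+e^u)$. With $y=h_t/\sqrt t$, we have $\sqrt t\,\alpha_t=\beta(y):=cyS(u)$.

We parameterize $m$ by
$$1-mc=\theta/L,\qquad\theta\in[1,2].$$
All estimates below hold as $L\to\infty$, uniformly in $\theta$, $\rho\le\bar\rho$ and $t\ge L/4$. In this range,
$$m=1+O(1/L),\qquad mL=L-\theta+L/t+o(1).\tag{16}$$
We temporarily allow $m>1$; the tilt is integrable because $mc<1$. If $m\le1$, then $L/t\le\theta+o(1)$.

Put
$$q=\tilde{\mathbb E}\alpha_t^2,\qquad Q(\tau)=\tilde{\mathbb E}\alpha_{\tau t}^2/q,\qquad\lambda=t/q,\qquad I(t,\theta)=\int_0^1Q(\tau)\,d\tau-\frac12 .$$
Then $\Gamma(\tau t)=tq\int_0^\tau(Q(w)-w)\,dw$. We show that, for large $L$, every zero of $I$ with $m\le1$ satisfies (A), and satisfies (B) strictly if $m<1$. We then show that these zeros cover the stated range of $\lambda$.

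### D.1 Approximation by another Gauss–Bernoulli channel

The ratio $(1+e^u)^m/(1+e^{mu})$ lies between $1$ and $2^{m-1}$. Hence $\tilde p=(1+O(1/L))\,\hat p$ uniformly, where
$$\hat p=(1-\hat\rho)\,\mathcal N(0,1)+\hat\rho\,\mathcal N(0,L/\theta),\qquad \frac{\hat\rho}{1-\hat\rho}=\sqrt{\frac L\theta}\,e^{-mL/2}\asymp\rho\sqrt{\frac Lt}.\tag{17}$$
This is the output law for the prior $P_{\hat\rho}$ at SNR $\hat t=L/\theta-1$. Its analogue of $\beta$ is $\hat\beta(y)=mcyS(mu)$.

In both channels, the normalized path $y_\tau=h_{\tau t}/\sqrt t$ (with $\hat t$ in place of $t$ in the second) is a Brownian bridge on $[0,1]$ given $y_1$. The two path laws therefore have density ratio $1+O(1/L)$. Write $\hat{\mathbb E}$ for expectation in the second channel, and define the seminorm
$$\|F\|_\tau^2=\min_b\hat{\mathbb E}\big(F(y_1)-b(y_\tau)\big)^2,$$
where the minimum is over functions $b$. Then
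$$tq\,(1-Q(\tau))=(1+O(1/L))\,\|\beta\|_\tau^2,\qquad \|\hat\beta\|_\tau^2=\hat\rho\,\hat t\,\big(\hat Q(1)-\hat Q(\tau)\big).\tag{18}$$
Here, with $\gamma=\tau\hat t$,
$$\hat Q(\tau)=\frac{q_{P_{\hat\rho}}(\gamma)}{\hat\rho}=\frac\gamma{1+\gamma}\,\mathbb E\Big[g^2S\Big(\frac{\gamma g^2-L_\gamma}2\Big)\Big],\qquad L_\gamma=mL+\log\frac{1+\gamma}{1+\hat t}.$$

Let $G(w)=\mathbb E[g^2;\,g^2>w]$. The logistic factor tends to a step at $g^2=\theta/\tau$, and its derivative in $g^2$ is an approximate identity. Hence $\hat Q(\tau)-G(\theta/\tau)\to0$ in $C^1$ on compact subsets of $(0,1]$. Splitting at $\gamma g^2=L/2$ and using $L_\gamma\ge0.9L$ also gives
$$\hat Q(\tau)\le G(1/(2\tau))+\tau Le^{-L/5}.\tag{19}$$

We claim that the difference $\mathrm e=\beta-\hat\beta$ satisfies
$$\|\mathrm e\|_\tau^2\le C\hat\rho\,(1-\tau),\qquad0\le\tau\le1 .\tag{20}$$
Write $\mathrm e=\int_m^1\partial_\nu[\nu cyS(\nu u)]\,d\nu$. Using $cy^2=L+2u$ and $|S'(w)|,|S''(w)|\le e^{-|w|}$, we get
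$$\mathrm e^2\le CL^{-2}y^2\min(1,e^{mu}),\qquad (\mathrm e')^2\le C\min(1,e^{mu}).$$
The first bound gives $\hat{\mathbb E}\,\mathrm e^2\le C\hat\rho/L$, which proves (20) when $1-\tau\ge1/L$.

When $1-\tau<1/L$, use the predictor $\mathrm e(y_\tau/\sqrt\tau)$ and treat the two components of (17) separately.

- In the first component, $y_1$ and $y_\tau/\sqrt\tau$ are standard normals with correlation $\sqrt\tau$. The Hermite expansion bounds the squared error by $2(1-\tau)\,\mathbb E\,\mathrm e'(g)^2\le C\hat\rho(1-\tau)$.
- In the second component, which has weight $\hat\rho$, their mean squared distance is at most $2(1-\tau)$, and $\mathrm e$ is $C$-Lipschitz.

This proves (20). Since $\hat t\to\infty$, (18) and (20) yield
$$q=(1+o(1))\frac{\hat\rho\,L\,G(\theta)}{\theta t}\asymp\rho\Big(\frac Lt\Big)^{3/2},\qquad \sup_{[0,1]}|Q-Q_\theta|\to0,\tag{21}$$
where $Q_\theta(\tau)=G(\theta/\tau)/G(\theta)$. In particular $q\le C\hat\rho\to0$.

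### D.2 The limiting profile

By Fubini's theorem,
$$\int_0^1Q_\theta(\tau)\,d\tau=1-\frac\theta{\mathbb E[g^2\mid g^2>\theta]}.$$
Mills' inequalities give $\theta+1<\mathbb E[g^2\mid g^2>\theta]<\theta+2$. For large $L$ we therefore have
$$I(t,1)>0>I(t,2).\tag{22}$$

Along any sequence of zeros of $I$ with $L\to\infty$, pass to a subsequence on which $\theta$ converges. Its limit, still denoted by $\theta$, satisfies $G(\theta)=2\theta\,\mathbb P(g^2>\theta)$. We have
$$Q_\theta'(\tau)=\frac{\theta^{3/2}\,\tau^{-5/2}\,\varphi(\sqrt{\theta/\tau})}{G(\theta)}.\tag{23}$$
Since $G(\theta)=2\sqrt\theta\,\varphi(\sqrt\theta)+\mathbb P(g^2>\theta)$, it follows that
$$Q'_\theta(1)=\frac{2\theta-1}4\le\frac34 .$$

The derivative (23) starts from zero, increases up to $\tau=\theta/5$, and then decreases. Thus $Q_\theta(\tau)-\tau$ is first negative and then positive on $(0,1)$. Its integral over $[0,1]$ is zero, so
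$$\int_0^\tau(Q_\theta(w)-w)\,dw<0\qquad(0<\tau<1).\tag{24}$$

### D.3 Condition (A)

Consider such a sequence of zeros, now with $m\le1$. By definition, $\Gamma(t)=0$.

*Near $\tau=0$.* We have $|\beta|\le C|\hat\beta|$ and comparable path laws. Formula (7) therefore gives $Q\le C\hat Q$. By (19), $Q(\tau)\le\tau$ on a fixed interval $[0,\tau_0]$.

*Near $\tau=1$.* By (18), (20) and the $C^1$ convergence, $1-Q(\tau)\le0.9(1-\tau)$ on $[1-\tau_0,1]$, after decreasing $\tau_0$ if necessary. Hence $Q(\tau)\ge\tau$ there.

These two estimates, together with (21) and (24), prove $\Gamma\le0$ on $[0,t]$.

*Beyond $t$.* It suffices to prove $\tilde{\mathbb E}\alpha_v^2\le qv/t$ for $v\ge t$. Since $S(u)\le2S(mu)$, we have $\tilde{\mathbb P}(x\ne0)\le C\hat\rho$ and
$$\tilde{\mathbb E}x^2=\tilde{\mathbb E}\,\frac{S(u)(1+cy^2)}{1+t}\le C_1q .$$
This settles $v\ge C_1t$.

Let $v=\tau t$ with $1\le\tau\le C_1$. Put $S_v=\mathbb P(x\ne0\mid h_v)$ and $b_v=h_v/(1+v)$. Then
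$$\frac d{dv}\tilde{\mathbb E}\alpha_v^2=\tilde{\mathbb E}\big[\operatorname{Var}(x|h_v)^2\big],\qquad \operatorname{Var}(x|h_v)=S_v(1-S_v)b_v^2+\frac{S_v}{1+v}.$$
The last summand has second moment at most $C\hat\rho/t^2=o(q/t)$.

For the first summand, use that the tilt is at most $1/(1-\rho)$, and absorb one factor $S_v$ by conditioning on $x\ne0$. Its second moment is then at most
$$\frac\rho{1-\rho}\,\mathbb E\Big[g^4\,\big(S(1-S)^2\big)\Big(\frac{vg^2-L(v)}2\Big)\Big]=(1+o(1))\,\frac\rho{1-\rho}\,\frac{L^{3/2}}{v^{5/2}}\,\varphi\big(\sqrt{L/v}\big).$$
For the equality, take the argument of $S$ as the integration variable, and use $L(v)=L+O(1)$ and $\int S(1-S)^2=1/2$.

Now $\rho/(1-\rho)=\sqrt{1+t}\,e^{-L/2}$. By (16), (17), (21) and (23), the last display equals
$$(1+o(1))\,\frac qt\,Q_\theta'(\tau)\,\exp\Big[\frac12\Big(\frac Lt-\theta\Big)\Big(1-\frac1\tau\Big)\Big]\le\Big(\frac34+o(1)\Big)\frac qt .$$
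Integrating from $t$ to $v$ completes the proof of (A). The sequence was arbitrary, so (A) holds at every zero with $m\le1$ once $L$ exceeds a constant depending only on $\bar\rho$.

### D.4 Condition (B)

Suppose that $m<1$. Put
$$\epsilon=1-m,\qquad \omega=\epsilon t,\qquad \chi=\log(1+e^u),\qquad\kappa=e^{-\epsilon\chi}.$$
Then $\tilde p=p_t\,\kappa/\mathbb E_{p_t}\kappa$. For any function $F$,
$$\mathbb E_{p_t}F=\rho\,\mathbb E\big[(1+e^{-u})F\big],$$
where on the right $y=\sqrt{1+t}\,g$ and $u=(tg^2-L)/2$.

It follows that $\mathbb E_{p_t}\chi^j\le C\rho t^j$ for $j=1,2$, and that $1-\mathbb E_{p_t}\kappa\le C\rho\min(1,\omega)$. Therefore
$$D(p_t\|\tilde p)\le\mathbb E_{p_t}[\epsilon\chi-1+\kappa]\le C\rho\min(\omega,\omega^2).\tag{25}$$

Let
$$d=q_P(t)-q=\mathbb E_{p_t}[\alpha_t^2(1-\kappa)]-q\,(1-\mathbb E_{p_t}\kappa).$$
Since $L\le3t$, on the event $g^2\ge5$ we have $\chi\ge t$ and $\alpha_t^2\ge1$. As $q\to0$, this gives $d\ge\rho\min(1,\omega)/C$.

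Moreover $\omega\le Ct/L$, so (21) gives $q\le C\rho/\max(1,\omega)$. Hence
$$\lambda d^2=td^2/q\ge t\rho\min(\omega,\omega^2)/C .\tag{26}$$
Since $q_P$ is non-decreasing,
$$f_*\ge V(t+\lambda d)\ge V(t)+\lambda d^2/4 .$$
As $t\to\infty$, (25) and (26) prove (B) with strict inequality.

### D.5 Covering the SNR range

The function $I$ is continuous. By (22), its zero set in a rectangle $[t_1,t_2]\times[1,2]$ contains a connected set joining the two sides $t=t_1$ and $t=t_2$, provided $L$ is large and $t\ge L/4$ throughout. Also $\lambda=t/q\to\infty$ as $t\to\infty$.

*Fixed density.* Take $t_1$ large. Then $m<1$ for all $t\ge t_1$. By connectedness, the zeros of $I$ realize every sufficiently large $\lambda$. Strict inequality in (B) and (8) give $f_*>0$, so these values exceed $\lambda_c$.

*Small density.* Here $L\ge2\log((1-\rho)/\rho)$ is large for every $t$. Choose $t_1$ with $L(t_1)=4t_1$. Then $t\ge L/4$ for $t\ge t_1$. We have $m>1$ at $t_1$ and $m<1$ for large $t$.

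At a zero with $m=1$ we have $\Gamma=2V$. Condition (A) then says that $V\le0$ and $V(t)=0$ with $t>0$, which forces $\lambda=\lambda_c$.

On the zero set, consider the function equal to $t/q$ where $m\le1$ and to $\lambda_c$ where $m\ge1$. It is continuous. By connectedness, every $\lambda>\lambda_c$ is realized by a zero with $m<1$. For $\lambda\le\lambda_c$, the pair $(1,0)$ is admissible because $\Gamma=2V\le0$. This proves Theorem 3. ∎

*Proof of Corollary 1.* The quantity $(1-m)q_0^2=-4f_0'$ does not depend on the minimizer, so its positivity is decided by Theorem 3. At a zero with $m=1$, (16) and (21) give $t\asymp L\asymp\log(1/\rho)$ and $q\asymp\rho$. This determines the order of $\lambda_c=t/q$.

For fixed $\rho$ and large $\lambda$, we have $L\asymp\log t$, $1-m\asymp1/L$ and $\lambda\asymp t^{5/2}L^{-3/2}$. Hence
$$(1-m)q^2\asymp L^2t^{-3}\asymp\lambda^{-6/5}(\log\lambda)^{1/5}.$$
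Finally, $q_*=q_P(\gamma_*)\le\rho\gamma_*/(1+\gamma_*)$ and $\gamma_*\le\lambda\rho$. These give the lower bound on $\rho^2-q_*^2$. ∎

## Appendix E. Proof of Proposition 1

Let $d(X)=|ss^\top-XX^\top|/n$. On the event $\|W\|\le3\sqrt n$,
$$H_Y(X)=\frac{\lambda n}4\big(1-d(X)^2\big)+O(k\sqrt\lambda\,n)$$
uniformly over the $2^{kn}$ configurations. The posterior therefore concentrates on $d^2\le\min d^2+C_k\lambda^{-1/2}$.

Construct a configuration as follows. The first four entries of row $i$ are $s_i$ times a uniformly chosen vector among the five sign vectors with at most one minus sign. The remaining entries are independent signs. The first four columns have asymptotic overlap $3/5$ with $s$ and $1/5$ with each other. Thus
$$d^2\to1-8\cdot\frac9{25}+k+\frac{12}{25}=k-\frac75 .$$

If instead $|\mu_j(X)|\ge1-\delta$ for some $j$, the triangle inequality gives $d(X)\ge\sqrt{k-1}-2\sqrt\delta$. For small $\delta$ and large $\lambda$, such configurations have vanishing posterior mass. ∎
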